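# Stateless Protocols for Exact Training of Gibbs Algorithms: Characterization and Optimal Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the protocols by which clients can train the centralized Gibbs algorithm while exchanging only a model are characterized. In each round, a randomly selected client applies an arbitrary randomized update to the model, using only its own data. The protocol is exact if the centralized Gibbs probability measure is invariant for all local objective functions in a class that contains the smooth convex $G$-Lipschitz functions bounded from below. For three or more clients, a necessary and sufficient condition for exactness is obtained with no regularity assumption on the updates. It forces the law of every update to be an affine function of the local gradient at the current model. Such a protocol exists for every log-concave reference measure, and it uses one stochastic gradient and one uploaded bit per round. For convex objectives on $\mathbb R^d$ and a Gaussian reference measure of variance $\sigma^2\ge G^{-2}$, the optimal relaxation time over all exact protocols is of order $d\sigma^2G^2$. Finally, nontrivial reversible protocols are shown to exist if and only if a round may involve at least half of the clients.

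## I. Introduction

A Gibbs algorithm draws a model from the probability measure that minimizes the expected empirical risk plus a relative entropy penalty [1]. Bermudez, Perlaza, and Esnaola [2], [3] showed that the Gibbs algorithm trained on the union of several datasets can be recovered from locally trained ones, by nesting or by a normalized log-linear combination. The same operations remove a dataset exactly [2]. The messages in these constructions are entire probability measures, which cannot in practice be transmitted without distortion [4].

Learning systems usually exchange a model instead, and update it over many rounds [5]. Centralized equivalence then means that the long-run law of the model is the centralized Gibbs measure. The standard updates do not have this property. Stochastic gradient descent is related to a Gibbs measure only in a small-step limit, with an energy that depends on the gradient noise [6]. Stochastic gradient Langevin dynamics [7] is biased at a fixed step size [8]. Local steps move the fixed points of federated averaging [9].

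This work determines which local updates give the centralized Gibbs measure exactly, and how fast they can be. The protocols considered are *stateless*: one random client acts per round, and nothing but the model is carried to the next round. The computation performed by a client is unrestricted.

### A. Exact Stateless Protocols

The main result, Theorem 1, describes all exact stateless protocols with at least three clients. A client may use its objective function only through the gradient at the current model, and the law of its update must be affine in this gradient. Loss values, curvature, proximal maps, and further local steps are therefore of no use.

A related phenomenon is known in optimization. Ryu [10] proved that frugal resolvent splittings without extra variables exist for two operators and not for three. For sampling, three clients lead to rigidity rather than impossibility. In [11], the diffusions with a prescribed invariant measure are parametrized, in continuous time and with the diffusion form assumed. Here, time is discrete and the appearance of the gradient is a conclusion.

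Theorem 2 exhibits an exact protocol. The model travels an exponentially distributed distance along a random line, and a stochastic gradient biases only the choice between the two directions. Earlier exact subsampling methods carry a velocity [12], [13], carry latent variables [14], or read a random number of data points that can reach the whole dataset [15]. The sign-based updates in [16], [17] are approximate. The mechanism behind Theorem 2 is that of the zig-zag process with subsampling of Bierkens, Fearnhead, and Roberts [12], observed at its thinning times, with a switching rate chosen so that the velocity need not be stored. The reference measure is handled by reflections in a slice, as in [18].

Theorems 3 and 4 determine the optimal speed up to a universal constant. Previous lower bounds for subsampling methods concern the batch size of Metropolis–Hastings tests [15] or the growth of the cost with the dataset size [19]. The present bound covers every exact stateless protocol and is linear in the dimension. It does not apply to approximate samplers, which can avoid such a factor for Lipschitz objectives given a warm start [20].

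Theorem 5 explains why two clients are exceptional. A nontrivial protocol satisfying detailed balance exists precisely when a round may involve half of the clients.

### B. Supervised Machine Learning

In supervised learning, the protocol of Theorem 2 is a stochastic sign-gradient method with a constant mean step length. Its long-run law is the centralized Gibbs algorithm, with a regularization factor proportional to the step length. The operations of [2] then take an elementary form. Log-linear combination is random client selection, renormalization is a change made at the server alone, and a negative coefficient is a flipped bit.

### C. Organization of the Paper

Section II fixes the setting, and Section III states the main results. Section IV gives their geometric meaning. Section V treats supervised learning and unlearning, and Section VI discusses their scope. The appendices contain the proofs of the theorems.

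## II. Preliminaries

### A. Notation

Models are elements of $\mathbb R^d$. The Euclidean norm is $\|\cdot\|$, the canonical basis is $e_1,\dots,e_d$, and $\mathbb B_R$ is the open ball of radius $R$ around the origin. The symbols $C_c^1$ and $C_c^\infty$ denote spaces of compactly supported functions. For a kernel $M$ and a bounded Borel function $\varphi$, let $M\varphi(\theta)=\int\varphi(\nu)M(\theta,\mathrm d\nu)$.

A constant $G>0$ is fixed. Let $\mathcal L$ be the set of continuously differentiable functions $f:\mathbb R^d\to\mathbb R$ that are bounded from below and satisfy $\|\nabla f\|\le G$. Let $\mathcal C\subset\mathcal L$ consist of those that are convex and infinitely differentiable. The admissible objective functions form a set $\mathcal F$ with $\mathcal C\subseteq\mathcal F\subseteq\mathcal L$.

For $R\in\mathbb N$, fix a smooth convex function $\zeta_R:\mathbb R\to\mathbb R$ that is bounded from below, satisfies $0\le\zeta_R'\le1$, and is the identity on $[-GR,\infty)$. For $\|g\|\le G$, the function $a_{g,R}(\theta)\triangleq\zeta_R(\langle g,\theta\rangle)$ belongs to $\mathcal C$ and equals $\langle g,\theta\rangle$ on $\mathbb B_R$.

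### B. Gibbs Measures and Stateless Protocols

Let $Q$ be a Borel probability measure on $\mathbb R^d$, called the reference measure. For a Borel function $F$ bounded from below, the Gibbs measure $P_F$ is given by

$$\frac{\mathrm dP_F}{\mathrm dQ}(\theta)=\frac{e^{-F(\theta)}}{\int e^{-F}\,\mathrm dQ}.\tag{1}$$

The regularization factor is absorbed into $F$ until Section V.

There are $K$ clients, with weights $w_k>0$ that sum to one. Client $k$ holds $f_k\in\mathcal F$. The vector $\boldsymbol f=(f_1,\dots,f_K)$ determines the aggregated objective

$$F\triangleq\sum_{k=1}^Kw_kf_k,\tag{2}$$

and $P_F$ is the *centralized Gibbs measure*.

**Definition 1 (Stateless Protocol).** A stateless protocol consists of selection probabilities $p_1,\dots,p_K>0$ and a Markov kernel $M_{k,f}$ on $\mathbb R^d$ for every client $k$ and every $f\in\mathcal F$. Its round kernel is

$$M_{\boldsymbol f}\triangleq\sum_{k=1}^Kp_kM_{k,f_k}.\tag{3}$$

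The kernel $M_{k,f}$ may depend on the whole function $f$. This dependence is not required to be continuous, or even measurable.

**Definition 2 (Exactness).** A protocol is *exact* if $P_F$ is invariant under $M_{\boldsymbol f}$ for all $\boldsymbol f\in\mathcal F^K$. Equivalently, for all such $\boldsymbol f$ and all bounded Borel $\varphi$,

$$\int e^{-F}\,(M_{\boldsymbol f}\varphi-\varphi)\,\mathrm dQ=0.\tag{4}$$

It is *reversible* if $P_F(\mathrm d\theta)M_{\boldsymbol f}(\theta,\mathrm d\nu)$ is symmetric for all $\boldsymbol f$. It is *frozen* if, for all $\boldsymbol f$, $M_{\boldsymbol f}(\theta,\{\theta\})=1$ for $Q$-almost all $\theta$.

A frozen protocol is exact but useless, so a measure of speed is needed.

**Definition 3 (Relaxation Time).** For a Markov kernel $M$ with invariant probability measure $P$,

$$\tau(M)\triangleq\inf\Big\{T\in\mathbb N:\ \|M^T\varphi\|_{L^2(P)}\le\tfrac12\|\varphi\|_{L^2(P)}\ \text{ whenever } \textstyle\int\varphi\,\mathrm dP=0\Big\}.\tag{5}$$

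Every $\tau(M)$ rounds reduce the $\chi^2$-divergence from $P$ by a factor of at least four.

## III. Main Results

### A. Characterization of Exact Protocols

The following theorem identifies all exact protocols. It holds for an arbitrary reference measure $Q$. The kernel $N\triangleq\sum_kp_kM_{k,0}$ is the round kernel when all objective functions vanish.

**Theorem 1.** *Let $K\ge3$. A stateless protocol is exact if and only if there is a Borel function $v:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, with $\|v\|\le1/G$, that satisfies the following two conditions.*

*(i) For all $k$ and all $f\in\mathcal F$, for $Q$-almost all $\theta$,*

$$M_{k,f}(\theta,\mathrm d\nu)=M_{k,0}(\theta,\mathrm d\nu)-\frac{w_k}{p_k}\,\langle\nabla f(\theta),v(\theta,\nu)\rangle\,N(\theta,\mathrm d\nu).\tag{6}$$

*(ii) For all $h\in C^1_c$ and all bounded Borel $\varphi$,*

$$\iint\Big(h(\theta)\big(\varphi(\nu)-\varphi(\theta)\big)+\langle\nabla h(\theta),v(\theta,\nu)\rangle\,\varphi(\nu)\Big)N(\theta,\mathrm d\nu)\,Q(\mathrm d\theta)=0.\tag{7}$$

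*In that case, for $Q$-almost all $\theta$,*

$$\int v(\theta,\nu)\,N(\theta,\mathrm d\nu)=0.\tag{8}$$

*Proof:* See Appendix A. ∎

Condition (ii) is a linear equation that involves no data. All dependence on the data is displayed in (6), and the function $v$ is common to all clients. The next corollary collects the consequences.

**Corollary 1.** *Let $K\ge3$ and consider an exact stateless protocol. For fixed objective functions, the following hold for $Q$-almost all $\theta$.*

*(a) If $\nabla f(\theta)=\nabla\tilde f(\theta)$, then $M_{k,f}(\theta,\cdot)=M_{k,\tilde f}(\theta,\cdot)$.*

*(b) The round kernel depends on $\boldsymbol f$ only through $F$, and it equals*

$$M_F(\theta,\mathrm d\nu)\triangleq\big(1-\langle\nabla F(\theta),v(\theta,\nu)\rangle\big)\,N(\theta,\mathrm d\nu).\tag{9}$$

*(c) $M_{k,f}(\theta,\cdot)\le2M_{k,0}(\theta,\cdot)$. Hence, the relative entropy of $M_{k,f}(\theta,\cdot)$ with respect to $M_{k,0}(\theta,\cdot)$ is at most one bit.*

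*Proof:* Parts (a) and (b) are read from (6). Applying (6) to the functions $a_{-g,R}$ with rational $g$ shows that, for almost all $\theta$, the measure $M_{k,0}+\frac{w_k}{p_k}\langle g,v\rangle N$ is nonnegative for all $\|g\|\le G$. For $g=\nabla f(\theta)$, this measure is $2M_{k,0}-M_{k,f}$, which proves (c). ∎

Part (a) excludes every update whose law is sensitive to the objective away from the current model. By part (b), matching the centralized invariant measure already makes the law of the whole trajectory independent of how the data are divided among the clients. By part (c), the returned model carries at most one bit about the local data, in any dimension.

### B. An Exact Protocol with One Gradient per Round

In this subsection, $Q$ has a log-concave density $q$, taken to be upper semicontinuous. Gaussian measures and uniform measures on convex bodies are examples. The objective functions need not be convex.

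**Definition 4 (Exponential Sign Step).** Fix $\Lambda>0$. Given a model $\theta$ and a vector $g$ with $\|g\|\le\Lambda$, draw independently:

- a direction $u$, uniform on the unit sphere;
- a length $r$, exponential with mean $1/\Lambda$;
- a level $t$, uniform on $(0,q(\theta))$.

Then draw a sign $s\in\{-1,+1\}$ with probability

$$\frac12\Big(1-\frac{s\langle g,u\rangle}{\Lambda}\Big).\tag{10}$$

Starting from $\theta$ in the direction $su$, travel a distance $r$ along the chord $(\theta+\mathbb Ru)\cap\{q\ge t\}$, turning back at its endpoints. The law of the final point is denoted by $S^g(\theta,\cdot)$. If $q(\theta)=0$ or the chord is a single point, the model does not move.

When no endpoint is met, the new model is $\theta+sru$. Let $S_F(\theta,\cdot)\triangleq S^{\nabla F(\theta)}(\theta,\cdot)$. The following theorem shows that this step has no discretization error.

**Theorem 2.** *Let $F$ be continuously differentiable and bounded from below, with $\|\nabla F\|\le\Lambda$. Then $P_F$ is invariant under $S_F$. If $\sup\|\nabla F\|<\Lambda$, the chain converges to $P_F$ in total variation from $Q$-almost every initial model.*

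*Consequently, for every $K$ and every $\Lambda\ge G$, the protocol with $p_k=w_k$ and $M_{k,f}=S_f$ is exact on $\mathcal F=\mathcal L$, and its round kernel is $S_F$.*

*Proof:* See Appendix B. ∎

The law $S^g$ is affine in $g$. The gradient can therefore be replaced by any unbiased estimate of norm at most $\Lambda$, drawn independently of $(u,r,t)$, without changing the round kernel. The covariance of the estimate need not be known.

### C. Optimal Speed

The following theorem limits how far any exact protocol can move the model.

**Theorem 3.** *Let $K\ge3$, consider an exact stateless protocol, and let $\boldsymbol f$ satisfy $\|\nabla F\|\le\rho G$ with $0\le\rho<1$. Let $\Theta_0,\Theta_1,\dots$ be the chain with kernel $M_{\boldsymbol f}$ started from $P_F$. Then, for all $r>0$ and $T\in\mathbb N$,*

$$\mathbb P\big(\|\Theta_1-\Theta_0\|>r\big)\le e^{-(1-\rho)Gr},\tag{11}$$

$$\mathbb E\|\Theta_T-\Theta_0\|^2\le\frac{4T}{(1-\rho)G^2}.\tag{12}$$

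*If $P_F$ has a finite covariance matrix $\Sigma$, then*

$$\tau(M_{\boldsymbol f})\ge\frac{1-\rho}{4}\,G^2\operatorname{tr}\Sigma.\tag{13}$$

*Proof:* See Appendix C. ∎

For $\rho=0$, the bound (11) is the tail of the length in Definition 4 with $\Lambda=G$. It is attained in the limit of a wide Gaussian reference measure, where reflections become rare. The bound (12) shows that the motion is at most diffusive, although reversibility is not assumed.

For the matching upper bound, let $\psi(P)$ be the largest constant such that every Borel partition $A_1,A_2,A_3$ of $\mathbb R^d$ satisfies

$$P(A_3)\ge\psi(P)\operatorname{dist}(A_1,A_2)\,P(A_1)P(A_2).\tag{14}$$

The *lazy* exponential sign protocol skips each round with probability $1/2$. It is exact, with round kernel $(I+S_F)/2$.

**Theorem 4.** *Let $q=e^{-V}$, where $V$ is convex with a $\beta$-Lipschitz gradient, and let $\Lambda=\max\{2G,\sqrt\beta\}$. There is a universal constant $C$ such that, for all $F\in\mathcal L$,*

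$$\tau\Big(\frac{I+S_F}{2}\Big)\le C\Big(1+\frac{d\Lambda^2}{\psi(P_F)^2}\Big).\tag{15}$$

*Proof:* See Appendix D. ∎

The two bounds meet for convex objectives and a Gaussian reference measure.

**Corollary 2.** *Let $K\ge3$, let $Q=\mathcal N(0,\sigma^2I)$ with $\sigma G\ge1$, and let $\mathcal F$ be the set of convex functions in $\mathcal L$. For a universal constant $C'$,*

$$\frac14\,d\sigma^2G^2\ \le\ \inf\ \sup_{\boldsymbol f\in\mathcal F^K}\tau(M_{\boldsymbol f})\ \le\ C'\,d\sigma^2G^2,\tag{16}$$

*where the infimum is over all exact stateless protocols.*

*Proof:* The lower bound is (13) with $\boldsymbol f=0$. A probability measure with a log-concave density relative to $\mathcal N(0,\sigma^2I)$ satisfies $\psi\ge(\log2)/\sigma$ [21]. The upper bound follows from (15) with $\beta=\sigma^{-2}$ and $\Lambda=2G$. ∎

### D. Rounds with Several Clients

A protocol is called *$b$-local* if its round kernel is a Markov kernel of the form

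$$M_{\boldsymbol f}=\sum_{J\subseteq\{1,\dots,K\},\ |J|\le b}M_{J,\boldsymbol f_J},\tag{17}$$

where each term is a nonnegative kernel that depends only on $\boldsymbol f_J=(f_k)_{k\in J}$. This covers every round that contacts at most $b$ clients, even if they are chosen adaptively and pool their data. Definition 2 applies unchanged. The following theorem locates a threshold at $b=K/2$.

**Theorem 5.** *Assume that $Q$ is not a point mass.*

*(a) If $2b<K$, every reversible $b$-local protocol is frozen. If, in addition, $Q$ has finite support, every exact $b$-local protocol is frozen.*

*(b) If $2b\ge K$, there is a reversible $b$-local protocol that is not frozen and uses only values of the objective functions.*

*Proof:* See Appendix E. ∎

For $K=2$ and $b=1$, the protocol in part (b) shows that the assumption $K\ge3$ in Theorem 1 is necessary. For $K\ge3$, part (a) shows that a useful exact stateless protocol must violate detailed balance, and that none exists on a finite set of models.

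## IV. Geometric Representation

The normalized log-linear combination of $P_{F_1},\dots,P_{F_n}$ with coefficients $\alpha_1,\dots,\alpha_n$ is the probability measure whose density with respect to $Q$ is proportional to $\prod_i(\mathrm dP_{F_i}/\mathrm dQ)^{\alpha_i}$. It equals $P_F$ with $F=\sum_i\alpha_iF_i$, and varying the coefficients along a line traces an exponential geodesic [2]. The next corollary transfers this operation to kernels.

**Corollary 3.** *Consider an exact stateless protocol with $K\ge3$, and define $M_F$ by (9). Let $F_1,\dots,F_n$ and $F=\sum_i\alpha_iF_i$ belong to $\mathcal L$, with $\sum_i\alpha_i=1$. Then*

$$\sum_{i=1}^n\alpha_iM_{F_i}=M_F,\tag{18}$$

*and this kernel preserves the normalized log-linear combination of $P_{F_1},\dots,P_{F_n}$.*

*Proof:* The right-hand side of (9) is affine in $F$. Invariance is the computation in the sufficiency part of Appendix A. ∎

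Thus, the straight segment between two kernels corresponds to the exponential geodesic between their invariant measures. A point of the geodesic is reached by tossing a coin in each round, without computing a normalizing constant.

## V. Supervised Machine Learning and Unlearning

### A. Centralized-Equivalent Training

Let client $k$ hold a dataset $\boldsymbol z_k$ with $n_k$ points, and let $\boldsymbol z_0$ be the aggregation of all datasets, with $n_0=\sum_kn_k$ points. The loss $\ell(z,\cdot)$ is nonnegative and continuously differentiable, with $\|\nabla_\theta\ell\|\le G_0$. The empirical risk $\mathsf L(\boldsymbol z,\cdot)$ is the average loss over $\boldsymbol z$. The Gibbs algorithm trained on $\boldsymbol z$ with regularization factor $\lambda>0$ is $P_F$ with $F=\mathsf L(\boldsymbol z,\cdot)/\lambda$.

Fix a log-concave reference density and a mean step length $\eta>0$. One round proceeds as follows.

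1. The server selects client $k$ with probability $n_k/n_0$, and sends the model $\theta$ and a uniform direction $u$.
2. The client draws one of its points $z$ uniformly. It returns $s\in\{-1,+1\}$ with probability $\frac12\big(1-s\langle\nabla_\theta\ell(z,\theta),u\rangle/(2G_0)\big)$.
3. The server moves the model as in Definition 4, with $\Lambda=1/\eta$.

**Corollary 4.** *The long-run law of this procedure is the Gibbs algorithm trained on $\boldsymbol z_0$ with*

$$\lambda=2G_0\eta.\tag{19}$$

*Proof:* The round is an exponential sign step with $g=\nabla_\theta\ell(z,\theta)/\lambda$. This vector has norm at most $\Lambda/2$ and mean $\nabla\mathsf L(\boldsymbol z_0,\theta)/\lambda$, so Theorem 2 applies. ∎

The clients need to know neither $\lambda$ nor $Q$. The renormalization of [2], which changes these two parameters, is therefore performed by the server alone. For convex losses and $Q=\mathcal N(0,\sigma^2I)$ with $\sigma G_0\ge\lambda$, the lazy procedure has relaxation time $O(d\sigma^2G_0^2/\lambda^2)$, regardless of the number and the heterogeneity of the clients.

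### B. Unlearning

Suppose that $\boldsymbol z_j$ is to be removed, with $n_j<n_0$. By Corollary 4, it suffices to stop selecting client $j$. The following alternative leaves the original rounds untouched and realizes the negative coefficient used in [2].

**Corollary 5.** *With probability $n_0/(n_0+n_j)$, perform the original round. Otherwise, perform a round with client $j$ and flip its bit. The long-run law is the Gibbs algorithm trained on the retained data with $\lambda=2G_0\eta\,(n_0+n_j)/(n_0-n_j)$.*

*Proof:* Flipping the bit replaces $g$ by $-g$. The mean of the signed loss gradient is $\big(n_0\nabla\mathsf L(\boldsymbol z_0,\cdot)-n_j\nabla\mathsf L(\boldsymbol z_j,\cdot)\big)/(n_0+n_j)$. This is $(n_0-n_j)/(n_0+n_j)$ times the gradient of the empirical risk of the retained data, and Theorem 2 applies. ∎

Unlike the operation on measures in [2], this procedure involves the retained clients, and it is exact in the limit rather than after finitely many rounds.

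## VI. Conclusion

The stateless protocols that preserve the centralized Gibbs measure have been characterized for three or more clients. They are gradient methods whose transition laws are affine in the gradient. A member of this class needs one data point and one uploaded bit per round. Its relaxation time is optimal up to a universal constant for convex objectives and a Gaussian reference measure.

The necessity results concern protocols that are exact for all objectives in $\mathcal C$. They do not constrain protocols tailored to one loss function, protocols with auxiliary state, or protocols with a small bias. On continuous model spaces, the characterization and the optimal speed of nonreversible $b$-local protocols with $2\le b<K/2$ remain open.

## Appendix A: Proof of Theorem 1

The proof compares perturbations of different clients. Two clients force the response to a perturbation to be linear, and a third forces it to obey the product rule. The following version of the classical identification of derivations with vector fields then produces the gradient. Equalities between functions hold $Q$-almost everywhere.

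**Lemma 1.** *Let $D:C_c^\infty\to L^\infty(Q)$ be linear, with $D(h_1h_2)=h_1Dh_2+h_2Dh_1$. Assume that, for every $R$, there is $C_R$ such that $\|Dh\|_\infty\le C_R\|h\|_{C^2}$ for all $h$ supported in $\mathbb B_R$. Then $Dh=\langle\nabla h,W\rangle$ for a locally bounded Borel vector field $W$.*

*Proof:* Suppose that $h$ vanishes on an open set $O$, and let $\tilde h$ be supported in $O$. Then $0=D(h\tilde h)=\tilde h\,Dh$ on $O$. Countably many choices of $\tilde h$ give $Dh=0$ on $O$.

Choose $\chi_R\in C_c^\infty$ supported in $\mathbb B_{2R}$ and equal to one on $\mathbb B_R$. By the locality just proved, setting $Dh=D(\chi_Rh)$ on $\mathbb B_R$ extends $D$ consistently to all smooth functions. The extension is linear and obeys the product rule, so $D1=0$.

Let $W_i$ be the image of the $i$-th coordinate function. It is locally bounded, and the product rule gives $Dp=\langle\nabla p,W\rangle$ for every polynomial $p$. Given a smooth $h$, choose polynomials $p_n$ converging to $h$ in $C^2$ on the closure of $\mathbb B_{2R}$. Then $D(\chi_Rp_n)\to D(\chi_Rh)$ in $L^\infty(Q)$, which proves the claim on $\mathbb B_R$. ∎

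*Sufficiency.* By a cutoff and dominated convergence, (7) extends to all bounded $C^1$ functions $h$ with bounded gradient. By (6), the round kernel is (9). Taking $h=e^{-F}$ in (7) gives (4).

*Necessity.* Assume that the protocol is exact. In Steps 1 to 4, a bounded Borel function $\varphi$ is fixed. Let $E_k(f)\triangleq p_k(M_{k,f}\varphi-\varphi)$, so that (4) reads

$$\int e^{-\sum_kw_kf_k}\sum_{k=1}^KE_k(f_k)\,\mathrm dQ=0.\tag{20}$$

*Step 1: Perturbations.* Let $f^\circ(\theta)=\frac G2\sqrt{1+\|\theta\|^2}$, and let $\mathrm dQ^\circ=e^{-f^\circ}\mathrm dQ$. Call $h\in C_c^\infty$ *small* if $|h|\le1/2$ and, for all $k$,

$$f_k^h\triangleq f^\circ-\frac1{w_k}\log(1+h)\in\mathcal C.$$

The gradient of $f^\circ$ has norm less than $G/2$, and its Hessian is uniformly positive definite on every ball. Hence, for every $R$, there is $\varepsilon_R>0$ such that all $h$ supported in $\mathbb B_R$ with $\|h\|_{C^2}\le\varepsilon_R$ are small. In particular, the small functions span $C_c^\infty$.

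Define

$$E\triangleq\sum_kE_k(f^\circ),\qquad D_k(h)\triangleq(1+h)\big(E_k(f_k^h)-E_k(f^\circ)\big).$$

Note that $|D_k(h)|\le3\|\varphi\|_\infty$. Given small functions $h_1,\dots,h_K$ and a set $J$ of clients, let

$$\Psi(J)\triangleq\int\Big(E\prod_{k\in J}h_k+\sum_{k\in J}D_k(h_k)\prod_{j\in J\setminus\{k\}}h_j\Big)\mathrm dQ^\circ.$$

Give the objective $f_k^{h_k}$ to each $k\in J$, and $f^\circ$ to the other clients. Then (20) becomes

$$\int\Big(E\prod_{k\in J}(1+h_k)+\sum_{k\in J}D_k(h_k)\prod_{j\in J\setminus\{k\}}(1+h_j)\Big)\mathrm dQ^\circ=0.$$

Expanding the products gives $\sum_{J'\subseteq J}\Psi(J')=0$. By induction on $|J|$, it follows that $\Psi(J)=0$ for all $J$.

*Step 2: Linearity.* For $j\ne k$, the identity $\Psi(\{j,k\})=0$ states that, for all small $h$ and $\tilde h$,

$$\int\tilde h\,D_k(h)\,\mathrm dQ^\circ=-\int h\big(E\tilde h+D_j(\tilde h)\big)\,\mathrm dQ^\circ.\tag{21}$$

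A locally bounded function is determined almost everywhere by its integrals against small functions. The right-hand side of (21) is linear in $h$. Therefore, every linear relation among small functions also holds among their images under $D_k$, and $D_k$ extends to a linear map $C_c^\infty\to L^\infty(Q)$. For $h$ supported in $\mathbb B_R$, it satisfies

$$\|D_kh\|_\infty\le3\|\varphi\|_\infty\|h\|_{C^2}/\varepsilon_R.$$

The right-hand side of (21) does not involve $k$. Since $K\ge3$, for any two clients there is a third one to play the role of $j$. Hence, all the maps $D_k$ coincide. Their common value is denoted by $D$.

*Step 3: Product rule.* By linearity, the identities $\Psi(J)=0$ extend to all functions in $C_c^\infty$. For three clients,

$$\int\big(Eh_1h_2h_3+h_2h_3Dh_1+h_1h_3Dh_2+h_1h_2Dh_3\big)\mathrm dQ^\circ=0.$$

For two clients and the functions $h_1$ and $h_2h_3$,

$$\int\big(Eh_1h_2h_3+h_2h_3Dh_1+h_1D(h_2h_3)\big)\mathrm dQ^\circ=0.$$

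Subtracting, and using that $h_1$ is arbitrary, gives $D(h_2h_3)=h_3Dh_2+h_2Dh_3$. By Lemma 1, $Dh=\langle\nabla h,W\rangle$. The identity for one client becomes

$$\int\big(Eh+\langle\nabla h,W\rangle\big)\mathrm dQ^\circ=0,\tag{22}$$

which extends to $h\in C_c^1$ by mollification.

*Step 4: Arbitrary objectives.* Fix $k$ and $f\in\mathcal F$. Let $U=e^{-w_k(f-f^\circ)}$ and $H=E_k(f)-E_k(f^\circ)$. Give $f$ to client $k$, give $f_j^h$ to another client $j$, and give $f^\circ$ to the rest. Subtracting from (20) the same identity with $h=0$ yields

$$\int U\big(h(E+H)+\langle\nabla h,W\rangle\big)\mathrm dQ^\circ=0.$$

Subtracting (22), applied to $Uh\in C_c^1$, leaves $\int h\big(UH-\langle\nabla U,W\rangle\big)\mathrm dQ^\circ=0$ for all small $h$. Thus, $H=-w_k\langle\nabla f-\nabla f^\circ,W\rangle$. Comparing with the case $f=0$ gives

$$p_k\big(M_{k,f}\varphi-M_{k,0}\varphi\big)=-w_k\langle\nabla f,W\rangle.\tag{23}$$

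In particular, $E=N\varphi-\varphi-\langle\nabla f^\circ,W\rangle$. Replacing $h$ by $he^{f^\circ}$ in (22) then gives, for all $h\in C_c^1$,

$$\int\big(h\,(N\varphi-\varphi)+\langle\nabla h,W\rangle\big)\mathrm dQ=0.\tag{24}$$

*Step 5: Construction of $v$.* For $R\ge1$ and $\theta\in\mathbb B_R\setminus\mathbb B_{R-1}$, define the signed measures

$$m_i(\theta,\cdot)\triangleq-\frac{p_1}{w_1G}\big(M_{1,a_{Ge_i,R}}-M_{1,0}\big)(\theta,\cdot),\qquad i=1,\dots,d.$$

The vector-valued kernel $m=(m_1,\dots,m_d)$ does not depend on $\varphi$. By (23), the field $W$ associated with $\varphi$ is $m\varphi$. Apply (23) to the indicators of a countable $\pi$-system that contains $\mathbb R^d$ and generates the Borel sets. For every $k$ and $f$, this gives the equality of measures

$$p_kM_{k,f}(\theta,\cdot)=p_kM_{k,0}(\theta,\cdot)-w_k\langle\nabla f(\theta),m(\theta,\cdot)\rangle\tag{25}$$

for almost all $\theta$.

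Take $f=a_{g,R}$ with $g$ rational, and sum (25) over $k$. For almost all $\theta$, the measure $N(\theta,\cdot)-\langle g,m(\theta,\cdot)\rangle$ is nonnegative for all rational $g$ with $\|g\|\le G$, and hence for all $g$ in this ball. Therefore, $\|m(\theta,A)\|\le N(\theta,A)/G$ for all Borel sets $A$.

By the Radon–Nikodym theorem on $\mathbb R^d\times\mathbb R^d$, the measure $Q(\mathrm d\theta)m(\theta,\mathrm d\nu)$ has a density $v$ with respect to $Q(\mathrm d\theta)N(\theta,\mathrm d\nu)$, and $\|v\|\le1/G$. Then $m(\theta,\mathrm d\nu)=v(\theta,\nu)N(\theta,\mathrm d\nu)$ for almost all $\theta$, so (25) is (6) and (24) is (7).

Finally, (8) follows by comparing total masses in (6) with $f=a_{Ge_i,R}$. ∎

## Appendix B: Proof of Theorem 2

Fix $u$ and $t>0$. The set $\{q\ge t\}$ is compact and convex. Identify one of its nondegenerate chords in the direction $u$ with an interval $[a,b]$, parametrized by arc length. Let $\iota:\mathbb R\to[a,b]$ be the folding map, which is the identity on $[a,b]$ and is even about both endpoints. Motion from $x$ with sign $s$ and length $r$ ends at $\iota(x+sr)$.

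For a bounded Borel function $\varphi$, let

$$\phi_s(x)\triangleq\int_0^\infty\Lambda e^{-\Lambda r}\varphi\big(\iota(x+sr)\big)\,\mathrm dr.$$

These functions are Lipschitz, and $\phi_s-s\phi_s'/\Lambda=\varphi$ almost everywhere on $[a,b]$. Moreover, $\phi_{+1}=\phi_{-1}$ at both endpoints. With $U=e^{-F}$ restricted to the chord, integration by parts gives

$$\begin{aligned}\int_a^bU\sum_{s=\pm1}\frac12\Big(1-\frac{sF'}{\Lambda}\Big)\phi_s\,\mathrm dx&=\frac12\sum_{s=\pm1}\int_a^b\Big(U+\frac{sU'}{\Lambda}\Big)\phi_s\,\mathrm dx\\&=\int_a^bU\varphi\,\mathrm dx+\frac1{2\Lambda}\Big[U(\phi_{+1}-\phi_{-1})\Big]_a^b\\&=\int_a^bU\varphi\,\mathrm dx.\end{aligned}$$

Integrate this identity over the parallel chords, then over $t\in(0,\infty)$, and then over $u$. Given $\theta$, the level has density $1/q(\theta)$ on $(0,q(\theta))$. Fubini's theorem therefore yields $\int qe^{-F}S_F\varphi\,\mathrm d\theta=\int qe^{-F}\varphi\,\mathrm d\theta$, which is invariance.

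Let $\gamma=\sup\|\nabla F\|/\Lambda$, and let $\kappa(z)\propto e^{-\Lambda\|z\|}\|z\|^{1-d}$ be the probability density of $ru$. The direction $su$ has density at least $1-\gamma$ with respect to the uniform measure. If $t\le q(\theta+sru)$, the chord contains both $\theta$ and $\theta+sru$, so the step ends at the latter point. Hence, whenever $q(\theta)>0$,

$$S_F(\theta,\mathrm d\nu)\ge(1-\gamma)\min\Big\{1,\frac{q(\nu)}{q(\theta)}\Big\}\kappa(\nu-\theta)\,\mathrm d\nu.\tag{26}$$

If $\gamma<1$, the chain on $\{q>0\}$ is thus $P_F$-irreducible and aperiodic. Such a chain converges in total variation to its invariant probability measure from almost every initial point [22, Theorem 1].

Finally, (10) is affine in $g$, so $\sum_kw_kS_{f_k}=S_F$. This proves exactness of the protocol. ∎

## Appendix C: Proof of Theorem 3

Let $\Gamma=(1-\rho)G$, and let $v$ be given by Theorem 1. Define

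$$\xi_j\triangleq\frac{v(\Theta_j,\Theta_{j+1})}{1-\langle\nabla F(\Theta_j),v(\Theta_j,\Theta_{j+1})\rangle}.$$

The denominator is at least $1-\rho$. By (8) and (9),

$$\|\xi_j\|\le\frac1\Gamma,\qquad\mathbb E[\xi_j\mid\Theta_0,\dots,\Theta_j]=0,\qquad\mathbb E\|\xi_j\|^2\le\frac1{(1-\rho)G^2}.\tag{27}$$

Let $h$ be a bounded $C^1$ function with bounded gradient. Applying (7) to $he^{-F}$ and using (9) gives, for all bounded Borel $\varphi$,

$$\mathbb E\Big[\big(h(\Theta_0)+\langle\nabla h(\Theta_0),\xi_0\rangle\big)\varphi(\Theta_1)\Big]=\mathbb E\big[h(\Theta_0)\varphi(\Theta_0)\big].\tag{28}$$

*Proof of (11).* Fix $0<\varepsilon<r/2$. Let $\omega$ be a smooth function on $[0,\infty)$ with $\omega(0)=0$, with $0\le\omega'\le1$, and equal to $r-2\varepsilon$ on $[r-\varepsilon,\infty)$. Let $A$ be a Borel set of diameter at most $\varepsilon$, and fix $c\in A$. Use (28) with $\varphi=\mathbf 1_A$ and

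$$h(\theta)=\exp\Big(\Gamma\,\omega\big(\sqrt{\varepsilon^2+\|\theta-c\|^2}\big)\Big).$$

Since $\|\nabla h\|\le\Gamma h$, the integrand on the left of (28) is nonnegative. It equals $e^{\Gamma(r-2\varepsilon)}$ when $\Theta_1\in A$ and $\|\Theta_1-\Theta_0\|>r$. On $A$, it holds that $h\le e^{2\Gamma\varepsilon}$. Thus,

$$\mathbb P\big(\Theta_1\in A,\ \|\Theta_1-\Theta_0\|>r\big)\le e^{-\Gamma(r-4\varepsilon)}P_F(A).$$

Summing over a countable partition into such sets and letting $\varepsilon\to0$ proves (11).

*Proof of (12).* The argument is in the spirit of fluctuation–response inequalities [23]. Write $h_t=h(\Theta_t)$ and $Y_j=\langle\nabla h(\Theta_j),\xi_j\rangle$. Take $\varphi=M_{\boldsymbol f}^th$ in (28). By the Markov property and stationarity, for $0\le t<T$,

$$\mathbb E[h_0(h_t-h_{t+1})]=\mathbb E[Y_0h_{t+1}]=\mathbb E[Y_{T-1-t}\,h_T].$$

Sum over $t$, and let $Z=\sum_{j<T}Y_j$. Since $\mathbb E[Zh_0]=0$ by (27),

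$$\tfrac12\mathbb E(h_T-h_0)^2=\mathbb E[h_0(h_0-h_T)]=\mathbb E[Z(h_T-h_0)].$$

The Cauchy–Schwarz inequality and the orthogonality of the martingale differences $Y_j$ give

$$\mathbb E(h_T-h_0)^2\le4\,\mathbb EZ^2=4T\,\mathbb EY_0^2.$$

Take $h(\theta)=R\tanh(\theta_i/R)$, for which $Y_0^2\le\langle\xi_0,e_i\rangle^2$. Sum over $i$, use (27), and let $R\to\infty$. Fatou's lemma gives (12).

*Proof of (13).* If $T=\tau(M_{\boldsymbol f})$ is finite, the covariance of the $i$-th coordinates of $\Theta_0$ and $\Theta_T$ is at most $\Sigma_{ii}/2$. Hence, $\mathbb E\|\Theta_T-\Theta_0\|^2\ge\operatorname{tr}\Sigma$, and (12) gives (13). ∎

## Appendix D: Proof of Theorem 4

The proof follows the conductance method [24]. Write $S=S_F$, $P=P_F$, $\psi=\psi(P)$, and $\Delta=1/(\Lambda\sqrt d)$. The bound (26) holds with $1-\gamma\ge1/2$.

*Step 1: Overlap.* Let $\theta'=\theta+\delta$ with $\|\delta\|\le\Delta$. By symmetry, assume that $q(\theta)\ge q(\theta')$. For $\nu=\theta+ru$, consider the event

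$$1\le\Lambda r\le2,\qquad d\Lambda\,|\langle u,\delta\rangle|\le2,\qquad\langle\nabla V(\theta),u\rangle\le0.$$

Since $\mathbb E\langle u,\delta\rangle^2=\|\delta\|^2/d$, the second condition has probability at least $3/4$. It is invariant under $u\mapsto-u$, so the whole event has probability at least $\frac38(e^{-1}-e^{-2})$.

On this event,

$$\frac{q(\nu)}{q(\theta')}\ge\frac{q(\nu)}{q(\theta)}\ge e^{-\beta r^2/2}\ge e^{-2}.$$

Also, $\|ru-\delta\|^2\le r^2(1+5/d)$, and therefore

$$\frac{\kappa(\nu-\theta')}{\kappa(\nu-\theta)}\ge e^{-\Lambda\|\delta\|}\Big(1+\frac5d\Big)^{-(d-1)/2}\ge e^{-7/2}.$$

By (26), the measures $S(\theta,\cdot)$ and $S(\theta',\cdot)$ dominate a common measure of mass

$$c_0\triangleq\tfrac3{16}\,e^{-11/2}\,(e^{-1}-e^{-2}).$$

*Step 2: Conductance.* For a Borel set $A$, invariance gives

$$\Phi(A)\triangleq\int_AS(\theta,A^c)\,\mathrm dP=\int_{A^c}S(\theta,A)\,\mathrm dP.$$

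Let $A_1=\{\theta\in A:S(\theta,A^c)<c_0/2\}$ and $A_2=\{\theta\in A^c:S(\theta,A)<c_0/2\}$, and let $A_3$ be the remaining set. By Step 1, $\operatorname{dist}(A_1,A_2)\ge\Delta$.

If $P(A_1)\le P(A)/2$ or $P(A_2)\le P(A^c)/2$, then $\Phi(A)\ge\frac{c_0}4P(A)P(A^c)$. Otherwise, (14) gives

$$2\Phi(A)\ge\frac{c_0}2P(A_3)\ge\frac{c_0}8\,\psi\Delta\,P(A)P(A^c).$$

In all cases, $\Phi(A)\ge c_1P(A)P(A^c)$, with $c_1=\frac{c_0}{16}\min\{1,\psi\Delta\}$.

*Step 3: Contraction.* A reversible Markov kernel satisfying this inequality for all $A$ has spectral gap at least $c_1^2/8$ [25, Theorem 2.1]. Apply this result to $(S+S^*)/2$, where $S^*$ is the adjoint in $L^2(P)$. This kernel has the same function $\Phi$ and the same quadratic form as $S$. For $\varphi$ of mean zero, with norms and inner products in $L^2(P)$,

$$\Big\|\frac{\varphi+S\varphi}2\Big\|^2\le\|\varphi\|^2-\frac12\langle\varphi,\varphi-S\varphi\rangle\le\Big(1-\frac{c_1^2}{16}\Big)\|\varphi\|^2.$$

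The relaxation time is therefore at most $\lceil32(\log2)/c_1^2\rceil$, which proves (15). ∎

## Appendix E: Proof of Theorem 5

Part (a) rests on the following lemma. A function of $K$ variables is said to have *degree at most $b$* if it is a sum of functions that each depend on at most $b$ variables.

**Lemma 2.** *Let $\mathcal S$ be a finite set, and let $2b<K$. For each $k$, let $y_{k,1},\dots,y_{k,n}:\mathcal S\to(0,\infty)$ be linearly independent. Let $H_1,\dots,H_n:\mathcal S^K\to\mathbb R$ have degree at most $b$. If*

$$\sum_{i=1}^nH_i(\boldsymbol f)\prod_{k=1}^Ky_{k,i}(f_k)=0\quad\text{for all }\boldsymbol f\in\mathcal S^K,$$

*then all the functions $H_i$ vanish.*

*Proof:* For each $k$, complete $y_{k,1},\dots,y_{k,n}$ to a basis $(y_{k,i})_i$ of $\mathbb R^{\mathcal S}$. The products $\prod_ky_{k,i_k}(f_k)$ form a basis of the functions on $\mathcal S^K$. The $i$-th summand lies in the span of the products for which $i_k=i$ for at least $K-b$ values of $k$. Since $K-b>K/2$, different summands involve disjoint sets of basis elements. Each summand therefore vanishes, and so does each $H_i$. ∎

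Fix $\boldsymbol f^*\in\mathcal F^K$. In the next two arguments, $\mathcal S\subset\mathcal F$ is a finite set containing the entries of $\boldsymbol f^*$.

*Reversible protocols.* Fix $R$, and let $\mathcal S$ also contain $0$ and $a_{Ge_1,R},\dots,a_{Ge_d,R}$. Choose a finite symmetric measure $\mu$ on $\mathbb R^d\times\mathbb R^d$ that dominates the finitely many measures $Q(\mathrm d\theta)M_{J,\boldsymbol f_J}(\theta,\mathrm d\nu)$ with $\boldsymbol f\in\mathcal S^K$.

By (17), the measure $Q(\mathrm d\theta)M_{\boldsymbol f}(\theta,\mathrm d\nu)$ has a $\mu$-density $H(\boldsymbol f;\theta,\nu)$ of degree at most $b$ in $\boldsymbol f$. Reversibility gives, for $\mu$-almost all $(\theta,\nu)$ and all $\boldsymbol f\in\mathcal S^K$,

$$H(\boldsymbol f;\theta,\nu)\prod_ke^{-w_kf_k(\theta)}-H(\boldsymbol f;\nu,\theta)\prod_ke^{-w_kf_k(\nu)}=0.$$

Let $\theta\ne\nu$ belong to $\mathbb B_R$. The functions $f\mapsto e^{-w_kf(\theta)}$ and $f\mapsto e^{-w_kf(\nu)}$ agree at $f=0$ and differ at some $a_{Ge_i,R}$, so they are linearly independent. Lemma 2 gives $H(\boldsymbol f^*;\theta,\nu)=0$. Since $R$ and $\boldsymbol f^*$ are arbitrary, the protocol is frozen.

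*Finite support.* Let the support of $Q$ be $\{\theta_1,\dots,\theta_n\}\subset\mathbb B_R$. Choose $g$ with $\|g\|\le G/n$ such that the numbers $\langle g,\theta_i\rangle$ are distinct. Let $\mathcal S$ also contain $a_{jg,R}$ for $j=0,\dots,n-1$. The functions $y_{k,i}(f)=e^{-w_kf(\theta_i)}$ are linearly independent, because their values at these $n$ objectives form an invertible Vandermonde matrix.

The identity (4) is the hypothesis of Lemma 2 with $H_i(\boldsymbol f)=Q(\{\theta_i\})\,(M_{\boldsymbol f}\varphi-\varphi)(\theta_i)$. Hence, $M_{\boldsymbol f^*}\varphi(\theta_i)=\varphi(\theta_i)$ for all $i$ and $\varphi$, and the protocol is frozen.

*Part (b).* Split the clients into two groups $J_1$ and $J_2$ of size at most $b$, and let $F_i=\sum_{k\in J_i}w_kf_k$. Choose $r$ such that the set $\{0<\|\theta-\nu\|\le r\}$ has positive measure under $Q\otimes Q$. In each round, select $i\in\{1,2\}$ uniformly, draw $\nu$ from $Q$, and move from $\theta$ to $\nu$ with probability

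$$\mathbf 1\{\|\theta-\nu\|\le r\}\,\exp\big(F_i(\theta)-F_i(\nu)-Gr\big).$$

This number is at most one because $F_i$ is $G$-Lipschitz. Off the diagonal, the density of $P_F(\mathrm d\theta)M_{\boldsymbol f}(\theta,\mathrm d\nu)$ with respect to $Q\otimes Q$ is proportional to

$$\mathbf 1\{\|\theta-\nu\|\le r\}\Big(e^{-F_2(\theta)-F_1(\nu)}+e^{-F_1(\theta)-F_2(\nu)}\Big).$$

This expression is symmetric in $(\theta,\nu)$, so the protocol is reversible. It is not frozen by the choice of $r$. ∎
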